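\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}

\title{Correlated optimin can require exponentially many messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

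\begin{document}
\maketitle

\begin{abstract}
Correlated optimin \citep{seven2026} ranks distributions of action recommendations by the payoffs they guarantee when opponents may switch to any strictly profitable pure action. We ask what can be guaranteed when the mediator may attach private messages to the recommendations. In a finite game with at most $m$ actions per player, $m2^{m-1}$ messages per player suffice, and with two players $m^2$ suffice. With three players, a short message space can cost almost the entire payoff. For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $m$, some three-player game with $m$ actions and payoffs in $[0,1]$ has the following property. One device guarantees every player $1-\varepsilon$, yet no device with at most $2^{m^c}$ messages per player, and hence no correlated optimin or correlated equilibrium, guarantees any player more than $\varepsilon$. The property survives small payoff perturbations. Exact optimality can require $2^{\Omega(m)}$ messages. Deciding whether some device guarantees a given payoff vector is $\coNEXP$-complete for explicitly tabulated three-player games, and it remains $\coNEXP$-hard to distinguish $\varepsilon$ from $1-\varepsilon$. JEL: C70, C72, D82, D83
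\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, correlated equilibrium, revelation principle, two-prover games

\section{Introduction}

\citet{aumann1974} let players condition their actions on arbitrary private signals. For equilibrium purposes, such signals can always be replaced by action recommendations \citep{aumann1987}, so the best correlated equilibria can be found by a small linear program \citep{gilboa1989}. \citet{seven2026} combined recommendations with the optimin criterion of \citet{ismail2025}. A player who obeys is credited with the lowest payoff she can receive when the others take strictly profitable deviations, and a correlated optimin is Pareto optimal for these guarantees. Seven showed that correlated optimins match every correlated equilibrium payoff and sometimes beat all of them.

That definition keeps recommendations as the only signals. This paper asks how much correlation can guarantee once the restriction is lifted, and how much communication this takes. The restriction matters because a recommendation may pool situations in which a player is tempted to deviate with situations in which she is not. A second message for the same action can separate them. Adding messages is the same as duplicating actions, so the question is also whether correlated optimin depends on how many times each action is listed.

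We find a sharp difference between two and three players. Let $m$ bound the number of actions. In every finite game, the payoffs that can be guaranteed form a polyhedron, and $m2^{m-1}$ messages per player attain all of them. With two players, $m^2$ messages are enough. Our main results concern three players and Seven's main definition, in which deviations are pure.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are games with payoffs in $[0,1]$ in which all players can be guaranteed $1-\varepsilon$, but no player can be guaranteed more than $\varepsilon$ with $2^{m^c}$ messages, where $c=c(\varepsilon)>0$ (Theorem~\ref{thm:messages}). This holds on an open set of games, so it does not depend on ties.
\item Deciding whether a payoff vector can be guaranteed is $\coNEXP$-complete, and hardness persists with the gap between $\varepsilon$ and $1-\varepsilon$ (Theorem~\ref{thm:complexity}). The input is the full payoff table. Hence no polynomial-time algorithm exists, without any unproved complexity assumption.
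\item Exact optimality can require $2^{\Omega(m)}$ messages (Theorem~\ref{thm:exact}). The worst-case length of an optimal message is therefore $\Theta(m)$ bits with three players, against $O(\log m)$ bits with two.
\end{enumerate}

The reason is that a message determines a \emph{set} of profitable actions, and such a set can encode a long string. Two opponents who choose from their sets without communicating behave like the provers of a two-prover proof system, with the mediator asking the questions. Unlike a verifier, however, the mediator follows no protocol and is free to ask meaningless questions. The main work is to let the opponents expose such questions, with probability close to one, through a single move each.

The closest earlier result is due to \citet{yang2024}, who study persuasion of one approximately optimizing receiver. They show that direct signals can lose half of the payoff range, that signals may be indexed by sets of responses, and that the optimum is NP-hard to compute but can be approximated in quasi-polynomial time. Our Proposition~\ref{prop:canonical} adapts their merging argument. Direct recommendations are also known to be restrictive for perfect correlated equilibrium \citep{dhillon1996} and for many ways of evaluating multiple equilibria \citep{whitmeyer2026}. Our lower bounds apply to every device with few messages, direct or not. Completeness for $\NEXP$ is familiar in decentralized control \citep{bernstein2002}, where histories supply exponentially many information sets. Our games have one simultaneous move and complete information. The proof uses standard results on probabilistically checkable proofs. Its decoding step follows the conditioning method of \citet{feige2000}, developed for direct-product tests by \citet{dinur2006} and \citet{impagliazzo2012}, and serves the same purpose as the decodable proofs of \citet{dinur2013}.

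Extra messages already matter in Seven's illustrative game,
\begin{equation}\label{eq:example}
\begin{array}{c|cc}
 & L & R\\ \hline
U & (0,1) & (1,0)\\
D & (1,0) & (0,2)
\end{array}.
\end{equation}
Consider the following distribution and device, where $D$ and $D'$ both recommend $D$:
\begin{equation}\label{eq:devices}
\begin{array}{c|cc}
 & L & R\\ \hline
U & 1/8 & 1/2\\
D & 1/8 & 1/4
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 & L & R\\ \hline
U & 1/11 & 6/11\\
D & 1/11 & 1/11\\
D' & 0 & 2/11
\end{array}.
\end{equation}
The distribution on the left is a correlated optimin with guarantees $(5/8,1/4)$. The device on the right guarantees $(7/11,3/11)$, which is strictly better for both players. On the left, player 1 is tempted whenever she hears $D$. On the right, the temptation is confined to $D'$.

\section{Setup}

A finite game is $\Gamma=(N,(A_i)_{i\in N},(u_i)_{i\in N})$, with $A=\prod_iA_i$ and $m=\max_i|A_i|$. In computational statements, payoffs are rational and are listed for every action profile. Inequalities between vectors are coordinatewise. The class $\NEXP$ consists of the languages decidable in nondeterministic time $2^{\mathrm{poly}}$, and $\coNEXP$ consists of their complements.

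\subsection{Two-prover games}

Fix a finite set $\Lambda$ of labels. A \emph{two-prover game} $G$ over $\Lambda$ is a Boolean circuit mapping $\nu\in\{0,1\}^n$ to a triple $(x_1,x_2,\tau)$, with questions $x_1,x_2\in\{0,1\}^n$ and a relation $\tau\subseteq\Lambda^2$. The triples in its range are its \emph{constraints}. A \emph{labeling} is a pair of maps $f_1,f_2:\{0,1\}^n\to\Lambda$. For uniform $\nu$, put
\[
\val(G)=\max_{f_1,f_2}\Pr\bigl[(f_1(x_1),f_2(x_2))\in\tau\bigr].
\]

A labeling \emph{violates} the pair $(x_1,x_2)$ if $(f_1(x_1),f_2(x_2))\notin\tau$ for some constraint $(x_1,x_2,\tau)$. A distribution on pairs has \emph{size at most $K$} if each marginal is supported on at most $K$ points. We call $G$ \emph{$(K,\eta)$-locally satisfiable} if, for every distribution on question pairs of size at most $K$, some labeling violates the drawn pair with probability at most $\eta$. If $\val(G)=1$, this holds for all $K$ and $\eta$.

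We use three published results. The first combines the exponential-time form of the PCP theorem (\citealp{babai1991,arora1998}; see \citealp[Theorem~11.8]{arora2009}) with parallel repetition \citep{raz1998}.

\begin{fact}\label{fact:mip}
For every language in $\NEXP$ and every $\eta>0$, there are a finite set $\Lambda$ and a polynomial-time map from instances to two-prover games over $\Lambda$ such that members have value $1$ and nonmembers have value at most $\eta$.
\end{fact}

\begin{fact}[\citealp{bensasson2006,dinur2006,dinur2007}]\label{fact:pcpp}
For every $\delta>0$, there are $\kappa\in\mathbb N$, $\delta_1>0$ and a polynomial-time algorithm that maps a Boolean circuit to a nonempty list of clauses. Each clause is a predicate on $\kappa$ Boolean variables, taken from the inputs of the circuit and from a set of auxiliary variables. Every accepted input extends to an assignment satisfying all clauses. If an assignment violates less than a fraction $\delta_1$ of the clauses, then there is an accepted input at relative Hamming distance less than $\delta$ from its input part.
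\end{fact}

\begin{fact}[\citealp{justesen1972}]\label{fact:code}
There are $\delta_0>0$ and polynomial-time computable maps $\Enc:\{0,1\}^n\to\{0,1\}^{n'}$, with $n\le n'=O(n)$, whose distinct values are at relative distance at least $\delta_0$ and which are injective.
\end{fact}

\section{Main definition}

A \emph{device} $\D$ consists of finite message sets $M_i$, recommendation maps $r_i:M_i\to A_i$, and a distribution $P$ on $\prod_iM_i$. Player $i$ observes only her own message $s_i$. The \emph{size} of $\D$ is $\max_i|M_i|$. Player $j$'s unnormalized gain from playing $b$ after $s_j$, when the others obey, is
\[
g_j(s_j,b)=\sum_{s_{-j}}P(s_j,s_{-j})\bigl[u_j(b,r_{-j}(s_{-j}))-u_j(r(s))\bigr].
\]
Her \emph{admissible} actions are $B_j(s_j)=\{r_j(s_j)\}\cup\{b:g_j(s_j,b)>0\}$.

\begin{definition}[Performance of a device]
The payoff that $\D$ guarantees to player $i$ is
\[
\pi_i(\D)=\min_{\delta_{-i}}\sum_sP(s)\,u_i\bigl(r_i(s_i),\delta_{-i}(s_{-i})\bigr),
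\]
where the minimum is over rules $\delta_j:M_j\to A_j$, $j\ne i$, with $\delta_j(s_j)\in B_j(s_j)$ for all $s_j$. The \emph{guarantee set} is
\[
\V(\Gamma)=\{v\in\mathbb R^N:v\le\pi(\D)\text{ for some device }\D\}.
\]
\end{definition}

A device is \emph{direct} if $M_i=A_i$ and every $r_i$ is the identity. In that case $\pi$ is the performance of \citet{seven2026}, and a correlated optimin is a direct device that is Pareto optimal among direct devices. At a correlated equilibrium only obedience is admissible, so performance equals expected payoff.

General devices involve no new behavioral assumption. Let $\Gamma^K$ be the game in which every action is replaced by $K$ identical copies. Switching between copies gains nothing. Hence the direct devices of $\Gamma^K$ are exactly the devices of $\Gamma$ with $K$ messages per action, with the same performance.

\section{Main results}

\begin{proposition}[Canonical devices]\label{prop:canonical}
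For every finite game, $\V(\Gamma)$ is a polyhedron, and each of its points is guaranteed by a device with at most $2^{m-1}$ messages per action. Deciding whether a rational vector belongs to $\V(\Gamma)$ is in $\coNEXP$.
\end{proposition}

\begin{proof}
Take $M_j=\{(a,S):a\in S\subseteq A_j\}$ and $r_j(a,S)=a$. Consider the following linear conditions on a distribution $P$ and a vector $v$:
\begin{align}
g_j((a,S),b)&\le0&&\text{for all }j,\ (a,S)\in M_j,\ b\notin S,\label{eq:lp1}\\
v_i&\le\sum_sP(s)u_i(r_i(s_i),\delta_{-i}(s_{-i}))&&\text{for all }i\text{ and all rules with }\delta_j(a,S)\in S.\label{eq:lp2}
\end{align}
If they hold, then $B_j(a,S)\subseteq S$, so the device guarantees $v$.

Conversely, let $v\le\pi(\D)$, and replace each message $s_j$ of $\D$ by $(r_j(s_j),B_j(s_j))$. Gains add when messages are merged, so \eqref{eq:lp1} holds. Each rule in \eqref{eq:lp2} pulls back to an admissible rule in $\D$, so \eqref{eq:lp2} holds too. Thus $\V(\Gamma)$ is a projection of a polyhedron.

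For fixed $v$, the number of variables and the description of any single inequality are at most exponential in the input length. By Helly's theorem, an infeasible system has an infeasible subsystem with at most one more inequality than there are variables. Such a subsystem can be guessed and checked in exponential time.
\end{proof}

It is therefore enough to tell each player what to do and which deviations will tempt her. The rest of the paper asks whether this long list can be abbreviated.

\subsection{Two-player games}

\begin{proposition}[Few messages for two players]\label{prop:two}
In a two-player game, each point of $\V(\Gamma)$ is guaranteed by a device with at most $m$ messages per action.
\end{proposition}

\begin{proof}
Fix a device, let $\bar P$ be its distribution of recommendations, and let $\{i,j\}=N$. For a message $s$ of player $j$, let $p_s(a_i)$ be the probability that $j$ receives $s$ and $i$ is recommended $a_i$. Then $\pi_i=\sum_s\varphi(r_j(s),p_s)$, where $\varphi(a_j,p)$ is the minimum of $\sum_{a_i}p(a_i)u_i(a_i,b)$ over the actions $b$ admissible at $(a_j,p)$. The function $\varphi$ is positively homogeneous in $p$.

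For each $a_j$, consider the positive-probability messages that recommend $a_j$. Maximize $\sum_s\lambda_s\varphi(a_j,p_s)$ subject to $\lambda\ge0$ and $\sum_s\lambda_sp_s=\sum_sp_s$. The feasible set is compact and contains $(1,\dots,1)$. An optimal vertex has at most $|A_i|$ positive coordinates.

Do this for both players. Draw $a\sim\bar P$ and then, independently for the two players, send $j$ a message $s$ recommending $a_j$ with probability $\lambda_sp_s(a_i)/\bar P(a)$. The new vector attached to $s$ is $\lambda_sp_s$, so neither guarantee falls.
\end{proof}

This is the usual support reduction from Bayesian persuasion \citep{kamenica2011}. It works because the worst case for a player can be computed one opposing message at a time. With two opponents, the minimization no longer separates.

\subsection{Three-player games}

Both main theorems rest on the following proposition, which is proved in Section~\ref{sec:simulation}. Nearby games have the same action sets and payoffs that are close in the maximum norm.

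\begin{proposition}[Simulation]\label{prop:simulation}
Fix a finite set $\Lambda$ and a rational $\eta\in(0,1/2)$. A polynomial-time algorithm maps each two-prover game $G$ over $\Lambda$ to a three-player game with equal action sets and payoffs in $[0,1]$. In this game, and in every sufficiently close game, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Some device guarantees every player at least $1-\val(G)-4\eta$.
\item If $G$ is $(K,\eta)$-locally satisfiable, then no device of size at most $K$ guarantees any player more than $5\eta$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Short messages can lose almost everything]\label{thm:messages}
For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for infinitely many $m$, there is a three-player game with $m$ actions per player and payoffs in $[0,1]$ in which
\begin{enumerate}[label=(\alph*)]
\item some device has $\pi_i\ge1-\varepsilon$ for every $i$;
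\item every device of size at most $2^{m^c}$ has $\pi_i\le\varepsilon$ for every $i$.
\end{enumerate}
Both statements also hold in every sufficiently close game.
\end{theorem}

\begin{proof}
Fix a positive rational $\eta\le\varepsilon/6$, and let $\Lambda=\F_2^a$ with $2^{-a}\le\eta$. For large $d$, let $\F$ be the smallest field of characteristic two with $|\F|\ge d/\eta$, and let $\phi:\F\to\Lambda$ be an additive surjection. Write $v(\alpha)=(1,\alpha,\dots,\alpha^{d-1})$. The two-prover game $G$ draws $x_1\in\F^d$ and $\alpha,\beta\in\F$ uniformly, and sets
\[
x_2=x_1+\beta v(\alpha),\qquad
\tau=\{(\lambda_1,\lambda_2):\lambda_1+\lambda_2=\phi(\beta\alpha^d)\}.
\]
After padding the questions, it is a circuit of size polynomial in $d$. For $d\ge2$, the pair $(x_1,x_2)$ determines $\tau$.

\emph{The value is small.} A labeling succeeds with probability
\[
2^{-a}\sum_\chi\E\bigl[\chi(f_1(x_1))\,\chi(f_2(x_2))\,\chi(\phi(\beta\alpha^d))\bigr],
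\]
where $\chi$ ranges over the characters of $\Lambda$. If $\chi$ is nontrivial, then $\chi(\phi(y))=(-1)^{\Tr(by)}$ for some $b\neq0$. Consider the operator that sends $\psi:\F^d\to\mathbb R$ to
\[
x\mapsto\E_{\alpha,\beta}\bigl[(-1)^{\Tr(b\beta\alpha^d)}\psi(x+\beta v(\alpha))\bigr].
\]
The characters $x\mapsto(-1)^{\Tr(\xi\cdot x)}$ form an orthonormal eigenbasis, with eigenvalues
\[
\Pr_\alpha[b\alpha^d+\xi\cdot v(\alpha)=0]\le d/|\F|\le\eta.
\]
Each nontrivial term in the sum is thus at most $\eta$, and $\val(G)\le2\eta$.

\emph{The game is locally satisfiable.} Let $K=\lfloor\frac14(1+\eta/2)^{(d-1)/2}\rfloor$, and fix a distribution on question pairs of size at most $K$. Form a bipartite graph on its at most $2K$ questions. The edges are the pairs in the support that occur in a constraint, since other pairs cannot be violated. Give each edge its probability as weight and each vertex the weight $1/(2K)$. The total weight is at most $2$.

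Grow a ball around any vertex until the edges leaving it weigh at most $\eta/2$ times the weight of its vertices and inner edges. Delete the ball with its incident edges, and repeat on the remaining graph. The edges between different balls have total weight at most $\eta$. Each growth step multiplies the weight of a ball by more than $1+\eta/2$. Hence every radius $\varrho$ satisfies $(1+\eta/2)^\varrho\le4K$, which gives $2\varrho+1\le d$.

In each ball, choose labels that satisfy the edges of a breadth-first tree. Any other inner edge closes a cycle of length at most $d$. Around this cycle, $\sum_e\beta_ev(\alpha_e)=0$. The vectors $v(\alpha)$ for at most $d$ distinct values of $\alpha$ are linearly independent, so the $\beta_e$ that belong to any one value of $\alpha$ sum to zero. Therefore $\sum_e\phi(\beta_e\alpha_e^d)=0$, and the additional edge is satisfied. Thus $G$ is $(K,\eta)$-locally satisfiable.

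Proposition~\ref{prop:simulation} now gives a game with $m\le d^{C}$ actions, where $C$ depends only on $\varepsilon$. Some device guarantees everyone $1-6\eta$, and no device of size at most $K$ guarantees anyone more than $5\eta$. With $c=1/(2C)$, we have $K\ge2^{m^c}$ for large $d$. Finally, Proposition~\ref{prop:canonical} forces $m2^{m-1}>K$, so $m\to\infty$.
\end{proof}

The constraints in this proof contradict one another only along long cycles, and a device with few messages cannot put enough such cycles in play. The example combines a standard small-bias set \citep{alon1992} with ball growing \citep{leighton1999}, in the spirit of the local--global gaps of \citet{charikar2009}.

\begin{corollary}[Duplicated actions]
If $K\ge2^{m-1}$, or if there are two players and $K\ge m$, then the performances of the correlated optimins of $\Gamma^K$ form the Pareto frontier of $\V(\Gamma)$. In the games of Theorem~\ref{thm:messages}, no correlated optimin of $\Gamma^K$ guarantees any player more than $\varepsilon$ when $K\le2^{m^c}/m$, whereas some correlated optimin guarantees every player $1-\varepsilon$ when $K\ge2^{m-1}$.
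\end{corollary}

\begin{proof}
The set $\V(\Gamma)$ is closed and bounded above, so each of its points lies below a point of its Pareto frontier. For the stated $K$, Propositions~\ref{prop:canonical} and~\ref{prop:two} show that every frontier point is the performance of a direct device of $\Gamma^K$. Such a device has size at most $Km$ as a device of $\Gamma$, so the remaining claims follow from Theorem~\ref{thm:messages}.
\end{proof}

\begin{theorem}[Complexity of the guarantee set]\label{thm:complexity}
Given a three-player game $\Gamma$ and a rational vector $v$, deciding whether $v\in\V(\Gamma)$ is $\coNEXP$-complete. Moreover, for every fixed $\varepsilon\in(0,1/2)$, it is $\coNEXP$-hard to distinguish the following cases in three-player games with payoffs in $[0,1]$:
\begin{enumerate}[label=(\alph*)]
\item some device guarantees every player at least $1-\varepsilon$;
\item no device guarantees any player more than $\varepsilon$.
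\end{enumerate}
\end{theorem}

\begin{proof}
Membership is part of Proposition~\ref{prop:canonical}. For hardness, take a language in $\NEXP$ and a positive rational $\eta\le\varepsilon/5$, and apply Fact~\ref{fact:mip} followed by Proposition~\ref{prop:simulation}. A nonmember gives $\val(G)\le\eta$, hence case (a). A member gives a game that is locally satisfiable for every $K$, hence case (b).
\end{proof}

Since $\mathsf P\ne\mathsf{EXP}\subseteq\coNEXP$, no polynomial-time algorithm distinguishes the two cases. The obstacle is therefore not only the length of an optimal device. Even its value cannot be approximated in polynomial time within any fixed additive error below $1/2$.

\section{Proof of the simulation}\label{sec:simulation}

We first show that a three-player game can force the mediator to hand each opponent a table. We then show how the opponents can extract legitimate questions from arbitrary tables.

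\subsection{From tables to incentives}

A \emph{table game} consists of finite nonempty sets $Q$ of queries and $\Sigma$ of answers, disjoint finite sets $C_1,C_2$ of \emph{claims}, and a score $W:C_1\times C_2\to[0,1]$. Each claim \emph{cites} one pair in $Q\times\Sigma$, and each pair is cited by some claim on each side $e\in\{1,2\}$. A \emph{table} is a map $F:Q\to\Sigma$. A claim is \emph{true} in $F$ if it cites a pair $(q,F(q))$. For a distribution $\mu$ on pairs of tables, put
\[
\val(\mu)=\max_{\alpha_1,\alpha_2}\E_\mu W\bigl(\alpha_1(F_1),\alpha_2(F_2)\bigr),
\]
where $\alpha_e$ assigns to each table a claim in $C_e$ that is true in it.

\begin{lemma}\label{lem:embed}
Given a table game and $\eta\in(0,1)$, there is a three-player game with equal action sets, payoffs in $[0,1]$, and at most $3(|C_1|+|C_2|)+1$ actions per player. It is computable in polynomial time from rational data. In it, and in every sufficiently close game, the following hold.
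\begin{enumerate}[label=(\alph*)]
\item For every $\mu$, some device has $\pi_i\ge1-\val(\mu)-2\eta$ for every $i$.
\item For every device of size at most $K$ and every $i$, some $\mu$ of size at most $K$ satisfies $\pi_i\le1-\val(\mu)+3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the players by $\mathbb Z_3$. Player $i+e$ will act on side $e$ against player $i$. Every player has three kinds of actions: the \emph{hints} $(e,q,\sigma)\in\{1,2\}\times Q\times\Sigma$, the claims in $C_1\cup C_2$, and the \emph{vetoes} $\bot_0$ and $\bot_{e,q}$. Define
\[
V_i(a_{-i})=
\begin{cases}
0&\text{if an opponent plays a veto},\\
1-W(a_{i+1},a_{i+2})&\text{if }a_{i+1}\in C_1\text{ and }a_{i+2}\in C_2,\\
1&\text{otherwise}.
\end{cases}
\]
Let $\theta=1/(16|Q||\Sigma|)$ and $Z=6/\eta$, and define
\[
w_j(a)=
\begin{cases}
0&\text{if }a_j\text{ is a hint},\\
\one[a_{j-e}=(e,q,\sigma)]-\theta&\text{if }a_j\in C_e\text{ cites }(q,\sigma),\\
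1-4|Q|\,\one[a_{j-e}\text{ is a hint }(e,q,\cdot)]&\text{if }a_j=\bot_{e,q},\\
Z\,\one[\text{some opponent plays a non-hint}]-1&\text{if }a_j=\bot_0.
\end{cases}
\]
With $Y=Z+4|Q|$, set
\[
u_i=(1-\eta)V_i+\eta\,\frac{w_i+Y}{2Y}.
\]

Since $V_i$ does not depend on $a_i$, gains in $u_i$ are a fixed positive multiple of gains in $w_i$. Perturb each payoff by less than $\eta\theta/(4Y)$. A deviation with conditional $w$-gain at least $\theta$ is still strictly profitable, and one with conditional $w$-gain at most $-\theta$ is still unprofitable. Also, $|u_i-V_i|\le2\eta$. We use only these three properties.

(a) Draw independent pairs $(F^i_1,F^i_2)\sim\mu$ for $i\in\mathbb Z_3$. Recommend to each player $i$ the hint $(e,q,F^i_e(q))$, where $(e,q)$ is drawn uniformly and independently. In addition to her recommendation, tell player $j$ the tables $F^{j-1}_1$ and $F^{j-2}_2$.

Given $j$'s message, the first two entries of each opponent's hint are uniform. Thus every veto has gain $-1$. A claim in $C_e$ that is false in $F^{j-e}_e$ has gain $-\theta$. Only hints and true claims can be admissible.

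Fix $i$ and admissible rules for her opponents. Apart from $F^i_1$ and $F^i_2$, their messages are jointly independent of $(F_1^i,F_2^i)$. Condition on those other parts. The action of $i+e$ is then a function of $F^i_e$. Replacing any action outside $C_e$ by a true claim in $C_e$ can only lower $V_i$. Hence $\E V_i\ge1-\val(\mu)$.

(b) Consider only messages of positive probability. Call a message \emph{vetoing} if some veto is admissible after it. Call it \emph{regular} if it is not vetoing and recommends a hint.

At a regular message of $j$, for each $(e,q)$, player $j-e$ is recommended a hint $(e,q,\cdot)$ with posterior probability above $1/(8|Q|)$. Otherwise $\bot_{e,q}$ would gain at least $1/2$. Some hint $(e,q,\sigma)$ therefore has probability above $2\theta$, and every claim in $C_e$ citing $(q,\sigma)$ is admissible. So for each $e$ there is a table whose true claims in $C_e$ are all admissible.

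At any non-vetoing message, the posterior probability that some opponent is recommended a non-hint is below $3/Z$. Otherwise $\bot_0$ would yield at least $2$, while the recommended hint or claim yields at most $1$. Fix $i$, and let $H$ be the event that neither opponent of $i$ has a vetoing message and at least one is recommended a non-hint. Applying the last bound to each opponent gives $\Pr[H]\le6/Z=\eta$.

Attach to each regular message of $i+e$ a table as above, and to each other message a fixed table. The joint law $\mu$ of the two tables has size at most $K$. Let $\alpha_1,\alpha_2$ attain $\val(\mu)$. Let $i+e$ veto at vetoing messages, play $\alpha_e(F_e)$ at regular messages, and obey otherwise. Outside $H$, we have $V_i\le1-W(\alpha_1(F_1),\alpha_2(F_2))$. Thus $\E V_i\le1-\val(\mu)+\eta$.
\end{proof}

The hints shape the opponents' posteriors, and so determine which claims tempt them. The vetoes prevent the mediator from leaving an entry of a table blank. Nothing yet requires the entries to be consistent with one another.

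\subsection{Three preparatory lemmas}

From now on, fix $\Lambda$, $\eta$ and $G$. A \emph{constant} may depend on $\Lambda$ and $\eta$, but not on $G$. The first lemma is a standard random sparsification.

\begin{lemma}\label{lem:sparse}
There is a constant $L$ and a bipartite multigraph with at least one edge and degrees at most $L$, with the following properties. Each vertex carries a question and each edge a relation, and the data on each edge and its endpoints form a constraint of $G$. Every assignment of labels to the vertices satisfies at most a fraction $\val(G)+2\eta$ of the edges.
\end{lemma}

\begin{proof}
On side $e$, take one vertex for each $\nu\in\{0,1\}^n$, carrying the question $x_e(\nu)$. To draw an edge, draw $(x_1,x_2,\tau)$ from $G$ and choose, independently on each side, a uniform vertex carrying $x_e$. Each endpoint is then uniformly distributed. An assignment of labels to vertices induces a randomized labeling of questions, so it satisfies the edge with probability at most $\val(G)$.

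Draw $C2^n$ independent edges, where $C=\lceil(1+\ln|\Lambda|)/\eta^2\rceil$. By Hoeffding's inequality, some assignment satisfies more than a fraction $\val(G)+\eta$ of them with probability at most $|\Lambda|^{2\cdot2^n}\exp(-2\eta^2C2^n)<1/2$.

An endpoint of a given edge meets at most $C$ other edges in expectation. The expected fraction of edges with an endpoint of degree above $L$ is therefore at most $2C/L$. For $L=\lceil4C/\eta\rceil$, this fraction is at most $\eta$ with probability at least $1/2$. Take an outcome where both bounds hold, and delete those edges. The satisfied fraction is at most $\min\{1,(\val(G)+\eta)/(1-\eta)\}\le\val(G)+2\eta$.
\end{proof}

The algorithm of Proposition~\ref{prop:simulation} will use only the number $L$. The graph serves to describe the good device.

Next we give each constraint a certificate that can be checked locally. For $\tau\subseteq\Lambda^2$, let $\Phi_\tau$ be a circuit with three input blocks of $n'$ bits. It reads $\nu$ from the first $n$ bits of the third block, and accepts if $G(\nu)=(x_1,x_2,\tau)$ and the first two blocks are $\Enc(x_1)$ and $\Enc(x_2)$. Apply Fact~\ref{fact:pcpp} to every $\Phi_\tau$, with $\delta=\delta_0/12$, using common input variables and disjoint auxiliary variables.

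Let $\Pi$ be the set of all these variables and clauses. We call its elements \emph{positions}, and write $U_1,U_2\subseteq\Pi$ for the first two input blocks. A \emph{word} is a map $\Pi\to\Sigma_0=\{0,1\}^\kappa$. A bit $b$ is written as $(b,0,\dots,0)$, and a symbol is read as a bit through its first coordinate.

The \emph{certificate} of a constraint $(x_1,x_2,\tau)$ is a word containing a fixed assignment that satisfies the clauses of $\Phi_\tau$ and has $\Enc(x_e)$ on $U_e$. At each clause of $\Phi_\tau$ it lists the values of that clause's variables, and it is zero at the remaining positions. The \emph{name} of $x$ on side $e$ is the word equal to $\Enc(x)$ on $U_e$ and zero elsewhere. For any word $o$, let $\Dec_e(o)$ be a question whose codeword is nearest to the bits of $o$ on $U_e$.

A \emph{check} consists of two positions $\ell_1,\ell_2$ and, for each $\tau$, a predicate on four symbols. A quadruple of words $(o_1,z_1,o_2,z_2)$ \emph{passes it for $\tau$} if that predicate accepts $(o_1(\ell_1),z_1(\ell_1),o_2(\ell_2),z_2(\ell_2))$.

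\begin{lemma}\label{lem:check}
There are a constant $\gamma>0$ and a random check, whose support can be listed in polynomial time, such that $\ell_1$ and $\ell_2$ have the same law $\rho$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $z$ is the certificate of $(x_1,x_2,\tau)$ and $o_e$ is the name of $x_e$, then $(o_1,z,o_2,z)$ passes every check for $\tau$.
\item If $(o_1,z_1,o_2,z_2)$ fails for $\tau$ with probability less than $\gamma$, then $(\Dec_1(o_1),\Dec_2(o_2),\tau)$ is a constraint.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a relation $\tau_0$ uniformly. The predicates for $\tau\ne\tau_0$ always accept. For $\tau_0$, choose uniformly among three kinds of test. In the first, $\ell_1$ is a uniform clause of $\Phi_{\tau_0}$ and $\ell_2$ is a uniform one of its $\kappa$ variables. We require that $z_1(\ell_1)$ satisfy the clause and agree with $z_2(\ell_2)$ on that variable. In the other two, one for each $e$, the position $\ell_1=\ell_2$ is uniform in $U_e$, and we require that $o_e$ and $z_2$ have the same bit there. Finally, with probability $1/2$, exchange $\ell_1$ and $\ell_2$ and let all predicates accept. This makes the two marginals equal. Part (a) is immediate.

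Let $\gamma'=\min\{\delta_1/\kappa,\delta_0/4\}$ and $\gamma=\gamma'/(6\cdot2^{|\Lambda|^2})$. Under the hypothesis of (b), each kind of test for $\tau$ fails with probability less than $\gamma'$. The assignment in $z_2$ then violates less than a fraction $\kappa\gamma'\le\delta_1$ of the clauses of $\Phi_\tau$. By Fact~\ref{fact:pcpp}, there is a constraint $(x_1,x_2,\tau)$ such that, for each $e$, the bits of $z_2$ on $U_e$ are at distance less than $\delta_0/4$ from $\Enc(x_e)$. The bits of $o_e$ there are at distance less than $\delta_0/2$ from $\Enc(x_e)$, so $\Dec_e(o_e)=x_e$.
\end{proof}

A table will answer many positions at once, and its answers need not come from any single word. The next lemma recovers a word whenever someone else can guess the first few answers.

\begin{lemma}\label{lem:pin}
Let $T,R\ge1$ and $k=T+RT^2$. Let $(q_j,\sigma_j)_{j\le k}$ be an exchangeable sequence in $\Pi\times\Sigma_0$, where the $q_j$ are independent with law $\rho$. For $0\le t<T$, there are words $\hat z[t,q_{\le t},h]$, $h\in\Sigma_0^t$, and numbers $\epsilon_t$, all determined by the law of the sequence, with
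\[
\frac1T\sum_{t<T}\epsilon_t\le\sqrt{3/T}
\]
and the following property. If $t<j\le t+R$, and if $\hat h$ is conditionally independent of $(\sigma_1,\dots,\sigma_k)$ given $q_{\le t+R}$, then
\[
\Pr\bigl[\hat h=\sigma_{\le t}\ \text{ and }\ \sigma_j\ne\hat z[t,q_{\le t},\sigma_{\le t}](q_j)\bigr]\le\epsilon_t.
\]
\end{lemma}

\begin{proof}
For random vectors indexed by $h\in\Sigma_0^t$, use the inner product $\langle f,g\rangle=\E\sum_hf(h)g(h)$. Let $I(h)=\one[\sigma_{\le t}=h]$, which has norm one. For $s\ge t$, let $p_{t,s}=\E[I\mid q_{\le s}]$.

For a block $J\subseteq\{t+1,\dots,k\}$, put $\Delta_J=\E[I\mid q_{\le t},q_J]-p_{t,t}$. Then $\langle I,\Delta_J\rangle=\|\Delta_J\|^2$. Disjoint blocks give orthogonal vectors by independence, and blocks of equal size give equal norms by exchangeability. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\|p_{t,t+b}-p_{t,t}\|^2\le\frac1{\lfloor(k-t)/b\rfloor}\qquad(1\le b\le R).
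\end{equation}
Let $d_t=\|p_{t,t+1}\|^2-\|p_{t+1,t+1}\|^2$. By Pythagoras and \eqref{eq:bessel}, $\|p_{t,t+1}\|^2\le\|p_{t,t}\|^2+1/(k-t)$. Telescoping gives
\[
\sum_{t<T}d_t\le1+\frac T{k-T}\le2.
\]

Define $\hat z[t,q_{\le t},h](\ell)$ to be a symbol $\sigma$ that maximizes
\[
\Pr[\sigma_{\le t}=h,\ \sigma_{t+1}=\sigma\mid q_{\le t},\ q_{t+1}=\ell],
\]
with an arbitrary choice when $\rho(\ell)=0$. Put $s=t+R$ and
\[
f_j(h)=\Pr\bigl[\sigma_{\le t}=h,\ \sigma_j\ne\hat z[t,q_{\le t},h](q_j)\bigm|q_{\le s}\bigr].
\]
By exchangeability, $\epsilon_t=\|f_j\|$ is the same for all $t<j\le s$. For $f=f_{t+1}$, we have
\[
\langle f,p_{t,t+1}\rangle
=\E\sum_hp_{t,t+1}(h)\Bigl(p_{t,t+1}(h)-\max_\sigma p_{t+1,t+1}(h,\sigma)\Bigr)\le d_t,
\]
because $\sum_\sigma p_{t+1,t+1}(h,\sigma)^2\le p_{t,t+1}(h)\max_\sigma p_{t+1,t+1}(h,\sigma)$. Since $0\le f\le p_{t,s}$ and $\|f\|\le1$, it follows that
\[
\epsilon_t^2\le\langle f,p_{t,s}\rangle
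\le d_t+\|p_{t,s}-p_{t,t+1}\|
\le d_t+\|p_{t,s}-p_{t,t}\|
\le d_t+1/T.
\]
The last step is \eqref{eq:bessel} with $b=R$. Averaging over $t$ and using concavity gives the bound on the $\epsilon_t$.

Finally, let $g(h)=\Pr[\hat h=h\mid q_{\le s}]$, so $\|g\|\le1$. By conditional independence, the probability in the statement is $\langle f_j,g\rangle\le\epsilon_t$.
\end{proof}

\subsection{From questions to tables}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
By Lemma~\ref{lem:embed}, it suffices to construct in polynomial time a table game with two properties:
\begin{enumerate}[label=(\Roman*)]
\item some $\mu$ has $\val(\mu)\le\val(G)+2\eta$;
\item if $G$ is $(K,\eta)$-locally satisfiable, then every $\mu$ of size at most $K$ has $\val(\mu)\ge1-2\eta$.
\end{enumerate}
Choose a constant $T$, and then a constant $R$, so large that
\begin{equation}\label{eq:constants}
\frac8\gamma\sqrt{3/T}+|\Sigma_0|^{4T}\exp(-\gamma^2R/2)\le\frac{\eta}{L^2\,2^{|\Lambda|^2}}.
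\end{equation}
Put $k=T+RT^2$.

\emph{Construction.} Let $Q=(\operatorname{supp}\rho)^k$. An answer gives a symbol of $\Sigma_0$ for each of the $k$ entries of the query and each \emph{port} $d\in\{0,1,\dots,L\}$.

A random \emph{seed} $\omega$ is drawn as follows. Choose $t$ uniformly in $\{0,\dots,T-1\}$. Then draw independently $t$ \emph{common} positions from $\rho$, $R$ checks, and, for each side, $k-t-R$ further positions from $\rho$ and a uniform permutation of $\{1,\dots,k\}$. The list $q^e$ of side $e$ consists of the common positions, then the positions $\ell_e$ of the $R$ checks, and then its own further positions. The query of side $e$ is this list, reordered by its own permutation. We read an answer after undoing the permutation, and write $\sigma^e_{j,d}$ for the symbol that corresponds to $q^e_j$ and port $d$.

A claim on side $e$ consists of a possible seed, an answer, and a label $\lambda_e\in\Lambda$. It cites that answer to the side-$e$ query of the seed. Two claims with the same seed \emph{support} a triple $(d_1,d_2,\tau)$, where $1\le d_1,d_2\le L$, if both of the following conditions hold.
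\begin{enumerate}
\item[(P)] For each $j\le t$, we have $\sigma^1_{j,d_1}=\sigma^2_{j,d_2}$. For each $e$, the symbol $\sigma^e_{j,0}$ equals this shared symbol if the $j$th common position lies in $U_e$, and is zero otherwise.
\item[(C)] For each $j=t+1,\dots,t+R$, the predicate for $\tau$ in the corresponding check accepts $(\sigma^1_{j,0},\sigma^1_{j,d_1},\sigma^2_{j,0},\sigma^2_{j,d_2})$.
\end{enumerate}
Set $W=1$ if the two claims have the same seed and $(\lambda_1,\lambda_2)\in\tau$ for every triple that they support. Set $W=0$ otherwise. Since $k$ and $L$ are constants, the table game can be written down in polynomial time.

\emph{Proof of (I).} Take the graph of Lemma~\ref{lem:sparse}. At each vertex, put the name of its question in port $0$, the certificates of its incident edges in distinct ports among $1,\dots,L$, and the zero word in unused ports. The table of the vertex answers every query by reading these words. Let $\mu$ be the law of the tables at the endpoints of a uniform edge.

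Any maps $\alpha_1,\alpha_2$ assign a label to each vertex. True claims at the endpoints of an edge, if they have the same seed, support the two ports and the relation of that edge, by Lemma~\ref{lem:check}(a). So $W=1$ only if the labels satisfy the edge. This proves (I).

\emph{Proof of (II).} Fix arbitrary tables $F_1,F_2$, draw a seed, and take the answers from the tables. Given $t$, the entries of $q^e$ are independent with law $\rho$. The query therefore has law $\rho^k$ and is independent of the permutation. Consequently, for each port $d$, the sequence $(q^e_j,\sigma^e_{j,d})_{j\le k}$ is exchangeable, and its law depends only on $F_e$ and $d$. Let $\hat z^e_d$ be the word that Lemma~\ref{lem:pin} assigns to $t$ and the first $t$ terms of this sequence. Put
\[
\hat x_e=\Dec_e(\hat z^e_0).
\]
This question is a function of $\omega$ and $F_e$ alone.

Fix $(d_1,d_2,\tau)$. We bound the probability that this triple is supported although $(\hat x_1,\hat x_2,\tau)$ is not a constraint. Call the check with index $j$ \emph{corrupted} if $\sigma^e_{j,d}\ne\hat z^e_d(q^e_j)$ for some $e$ and some $d\in\{0,d_e\}$.

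Under (P), the first $t$ symbols in port $0$ or port $d_e$ of side $e$ equal a guess computed from the common positions and the other side's answer. Given $t$ and $q^e_{\le t+R}$, the answer of side $e$ depends only on its own further positions and permutation. It is thus conditionally independent of the guess. Apply Lemma~\ref{lem:pin} to the four pairs $(e,d)$ and average over $t$. For each of the $R$ checks, the probability that (P) holds and this check is corrupted is at most $4\sqrt{3/T}$. By Markov's inequality,
\begin{equation}\label{eq:corrupt}
\Pr[\text{(P) holds and at least }\gamma R/2\text{ checks are corrupted}]\le\frac8\gamma\sqrt{3/T}.
\end{equation}

Given $t$ and the common positions, the quadruple $(\hat z^1_0,\hat z^1_{d_1},\hat z^2_0,\hat z^2_{d_2})$ belongs to a list of at most $|\Sigma_0|^{4T}$ candidates, one for each choice of four strings in $\Sigma_0^t$. This list does not depend on the checks. Call a candidate \emph{bad} if it fails a random check for $\tau$ with probability at least $\gamma$. Hoeffding's inequality gives
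\begin{equation}\label{eq:bad}
\Pr[\text{some bad candidate fails fewer than }\gamma R/2\text{ of the checks}]\le|\Sigma_0|^{4T}\exp(-\gamma^2R/2).
\end{equation}

Suppose the triple is supported and $(\hat x_1,\hat x_2,\tau)$ is not a constraint. The decoded quadruple is bad by Lemma~\ref{lem:check}(b), and by (C) it fails only corrupted checks. Hence the event in \eqref{eq:corrupt} or the event in \eqref{eq:bad} occurs. Summing over the $L^22^{|\Lambda|^2}$ triples and using \eqref{eq:constants}, we obtain
\begin{equation}\label{eq:decode}
\Pr_\omega\bigl[(\hat x_1,\hat x_2,\tau)\text{ is a constraint for every supported }(d_1,d_2,\tau)\bigr]\ge1-\eta.
\end{equation}

Now let $\mu$ have size at most $K$. By averaging, there is a seed $\omega$ for which the event in \eqref{eq:decode} has $\mu$-probability at least $1-\eta$. For this seed, $\hat x_e$ is a function of $F_e$, so the law of $(\hat x_1,\hat x_2)$ has size at most $K$. Choose a labeling $f_1,f_2$ that violates this pair with probability at most $\eta$. Let $\alpha_e(F_e)$ consist of $\omega$, the answer of $F_e$ to its query, and the label $f_e(\hat x_e)$. Then $W=1$ with probability at least $1-2\eta$, which proves (II).
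\end{proof}

The opponents thus have two ways to win. If the tables are inconsistent, they display the inconsistency. Otherwise they decode their questions and answer them. The same claim serves both purposes, which is why the gap in Theorems~\ref{thm:messages} and~\ref{thm:complexity} covers almost the whole payoff range.

\section{Correlated optimin vs.\ general devices: strict Pareto domination}

We verify the example from the introduction. In game \eqref{eq:example}, let a direct device put probabilities $x,y,z,w$ on $(U,L),(U,R),(D,L),(D,R)$. Minimizing over admissible actions after each recommendation gives
\[
\pi_1=\min\{x,z\}+
\begin{cases}y&\text{if }y\le2w,\\ w&\text{if }y>2w,\end{cases}
\qquad
\pi_2=\min\{x,2y\}+
\begin{cases}2w&\text{if }w\le z,\\ z&\text{if }w>z.\end{cases}
\]
The left-hand distribution in \eqref{eq:devices} has $\pi=(5/8,1/4)$.

If $y>2w$, then $\pi_1\le(x+z)/2+(y+w)/3\le1/2$. If $y\le2w$ and $w\le z$, then
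\[
5\pi_1\le3x+2z+3y+4w\le3.
\]
So $\pi_1\ge5/8$ requires $y\le2w$ and $w>z$. In that region,
\[
6\pi_1+\pi_2\le(3x+3z+6y)+(x+z)\le4.
\]
The vector $(5/8,1/4)$ attains this bound. No direct device dominates it, and the distribution is a correlated optimin.

Now take the right-hand device. After $L$, player 2 may switch to $R$, but either action contributes $1/11$ to player 1's payoff. After $R$, player 2 is indifferent and must obey, which contributes $6/11$. Player 1 has no strictly profitable deviation after $U$ or $D$, and these messages contribute $1/11$ and $2/11$ to player 2's payoff. After $D'$ she may switch to $U$, which contributes zero. The performance is therefore
\[
\left(\frac7{11},\frac3{11}\right)\gg\left(\frac58,\frac14\right).
\]

\appendix

\section{Appendix: The exponent for exact optimality}

The exponent $m^c$ in Theorem~\ref{thm:messages} is smaller than the exponent in Proposition~\ref{prop:canonical}. For exact optimality, the latter has the right order. The payoff gap in the next theorem is exponentially small, and we do not know whether a linear exponent is possible with the gap of Theorem~\ref{thm:messages}.

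\begin{theorem}\label{thm:exact}
There is $c>0$ such that, for infinitely many $m$, there are a three-player game with $m$ actions per player and a number $v$ with the following property. Some device guarantees every player at least $v$, whereas every device of size at most $2^{cm}$ guarantees each player less than $v$.
\end{theorem}

\begin{proof}
For $x\in\mathbb R/\mathbb Z$, let $\langle x\rangle$ be its representative in $(-1/2,1/2]$, and put $\|x\|=|\langle x\rangle|$. Let $\delta=1/1000$. Fix $n\ge1$, and put $\gamma=(n+1)^{-2}$.

Define a table game with $Q=\{0,\dots,n\}$ whose answers are pairs $(s,z)$ of multiples of $\delta$ in $\mathbb R/\mathbb Z$. A claim is $(\ell,s,z,\lambda)$ with $\lambda\in\{0,1\}$, and it cites $(\ell,(s,z))$. A side-1 claim $(\ell,s,z,\lambda)$ and a side-2 claim $(\ell',s',z',\lambda')$ are \emph{compatible} if all of the following hold:
\[
\begin{aligned}
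\|s-s'\|&\le4\delta, &\qquad \|z-s'\|&\le4\delta\quad\text{if }\ell=0,\\
\|z-z'\|&\le4\delta\quad\text{if }\ell'=\ell, &\qquad \|z'-2z\|&\le4\delta\quad\text{if }\ell'=\ell+1.
\end{aligned}
\]
Their labels are \emph{correct} if $\lambda=\lambda'$, with $\lambda=0$ when $s=0$ and $\lambda=1$ when $s=1/4$. The score is $1$ for incompatible claims, $\gamma$ for compatible claims with correct labels, and $0$ otherwise. Two tables are compatible if all their true claims are.

\emph{A distribution with value below $\gamma$.} For $0\le i\le J=250\cdot2^n$, put $\theta_i=i\delta2^{-n}$. Let $F^i(\ell)$ be $(\theta_i,2^\ell\theta_i)$, with both entries rounded down to multiples of $\delta$ and reduced modulo one. Let $\mu^*$ be uniform over the pairs $(F^i,F^i)$ and $(F^i,F^{i+1})$. All these pairs are compatible. They connect $F^0$, where $s=0$, to $F^J$, where $s=1/4$. Hence no choice of labels is correct on all of them, and $\val(\mu^*)<\gamma$.

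\emph{Small distributions have value at least $\gamma$.} For a table $F(\ell)=(s_\ell,z_\ell)$, define
\[
\Theta(F)=z_0+\sum_{\ell=1}^n2^{-\ell}\langle z_\ell-2z_{\ell-1}\rangle\in\mathbb R/\mathbb Z.
\]
Suppose $F$ on side 1 is compatible with $F'$ on side 2, and put $\Delta_\ell=\langle z_\ell-z'_\ell\rangle$. Compatibility gives $|\Delta_\ell|\le4\delta$, $\|z_\ell-2z_{\ell-1}\|\le8\delta$ and $\|z'_\ell-2z'_{\ell-1}\|\le12\delta$. Therefore
\[
\langle z_\ell-2z_{\ell-1}\rangle-\langle z'_\ell-2z'_{\ell-1}\rangle=\Delta_\ell-2\Delta_{\ell-1},
\]
since the two sides are congruent modulo one and smaller than $1/2$ in absolute value. Telescoping yields
\[
\|\Theta(F)-\Theta(F')\|\le4\delta2^{-n}.
\]
Moreover, $\|\Theta(F)-z_0\|\le8\delta$ and $\|z_0-s_\ell\|\le8\delta$, so $\|\Theta(F)-s_\ell\|\le16\delta$ for every $\ell$.

Let $\mu$ have size at most $2^n$, and form the bipartite graph of the compatible pairs in its support. A path in this graph has fewer than $2^{n+1}$ edges, so $\Theta$ changes by at most $8\delta$ along it. Since $8\delta+32\delta<1/4$, no component containing an edge has both a side-1 entry with $s=0$ and a side-1 entry with $s=1/4$. We can thus give each component one label that is correct for all true claims on all its edges.

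Use these labels, and draw $\ell,\ell'$ independently and uniformly. A compatible pair of tables scores $\gamma$. An incompatible pair scores $1$ with probability at least $\gamma$. Fixing the best $(\ell,\ell')$ gives $\val(\mu)\ge\gamma$.

Apply Lemma~\ref{lem:embed} with $0<5\eta<\gamma-\val(\mu^*)$, and put $v=1-\val(\mu^*)-2\eta$. Some device guarantees everyone $v$, while devices of size at most $2^n$ guarantee each player at most $1-\gamma+3\eta<v$. The game has $m=\Theta(n)$ actions per player.
\end{proof}

\end{document}
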